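# Leader Tracking of Euler-Lagrange Agents on Arbitrarily Switching Networks: A Sharp Exponential Torque Bound for Odd Memoryless Relative Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much torque uncertain Euler-Lagrange agents need to follow a leader without communication or controller memory, when the sensing graph switches arbitrarily among directed graphs rooted at the leader. The control laws considered are common to all agents and all networks. Near zero error they are odd in the relative state and continuous in the agent's own velocity, and they may be discontinuous in the relative state. We prove that every such law that bounds the tracking error independently of the network, or that tracks asymptotically and stably, contains a hierarchy of relays on linear surfaces. Its torque bound is therefore at least $\delta R_p$, where $\delta$ bounds the disturbance. The explicit constant $R_p$ grows exponentially with the number $p$ of generalised coordinates whenever the inertia is uncertain. The bound is exact in the limit of a slow leader. In the same limit, one controller state per coordinate lowers the threshold to $\delta$. Within the class considered, unit-vector laws fail at every gain for $p\ge2$, and finite-time tracking is impossible.

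**Index Terms:** model-independent, Euler-Lagrange agent, directed graph, switching network, tracking, fundamental limitation

## I. Introduction

Leader tracking asks a network of agents to follow a trajectory that only some of them can observe. For Euler-Lagrange agents the problem is hardest when the models are unknown and the interactions are directed and changing.

Solutions for switching networks typically give each agent a dynamic controller. Liu and Huang [1] combine adaptation with a distributed observer. Wang [2] and Mei [3] obtain leaderless consensus by making each agent follow an internal reference system. A related internal state appears in the recent communication-free design of Song, Liu and Feng [4] for undirected graphs.

Model-independent algorithms use only bounds on the dynamics. An early sliding-mode example is due to Mei, Ren and Ma [5]. Our starting point is the algorithm of Ye, Anderson and Yu [6], which adds a signum term to linear coupling. It tracks any leader of bounded velocity and acceleration exponentially fast on directed networks. It needs an observer on a second, communication graph, and gains that depend on the topology and the initial conditions. Under switching it also needs a dwell time.

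### A. Motivation for a Converse Theory

These results give sufficient conditions for particular controllers. They do not say what is lost if the observer, the dwell time and the knowledge of the network are all given up. Nor do they say whether signum functions, linear sliding variables and large gains are forced by the problem.

The converse results we know of concern other settings. Bamieh et al. [7] and Tegling et al. [8] establish scaling limitations of linear feedback. The closest work is that of Farnam and Sarlette [9], who rule out string stability for very general nonlinear relative feedback with a fixed sampling period. In continuous time, with discontinuous feedback allowed, we find a finite threshold that can be computed exactly.

### B. Contributions of this paper

Suppose the inertias lie between $k_mI$ and $k_MI$, and gravity plus disturbance is bounded by $\delta$. Define $\theta\in[0,\pi/2)$ and constants $b_k,R_k$ by

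$$
\sin\theta=\frac{k_M-k_m}{k_M+k_m},\qquad b_1=R_1=1,\qquad b_k=R_{k-1}\tan\theta+\sec\theta,\qquad R_k=\sqrt{R_{k-1}^2+b_k^2}. \tag{1}
$$

Then $R_k^2=\sec^2\theta\,(R_{k-1}^2+2R_{k-1}\sin\theta+1)$, so

$$
R_p\ \ge\ \left(\frac{k_M+k_m}{2\sqrt{k_Mk_m}}\right)^{p-1}.
$$

Our main result, Theorem 1, concerns network-independent memoryless laws that are locally odd in the relative state and locally continuous in the agent's own velocity. If such a law tracks under arbitrary switching, even just with a network-independent error bound, then it contains $p$ nested relays and needs torque at least $\delta R_p$.

Theorem 2 shows that this constant cannot be improved: any larger torque gives global exact tracking of sufficiently slow leaders. Within this class the worst-case error is thus unbounded below the threshold, and can be driven to zero above it. Theorem 3 shows that memory removes the factor $R_p$ for slow leaders.

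The two constructions use known devices. These are Utkin's hierarchy of controls [10], the extreme-agent argument for signum networks (see [11]), and internal reference velocities as in [2]–[4]. The new element is the converse, which shows that a hierarchy is unavoidable and determines its cost.

Section II states the problem. Section III proves the converse, and Section IV gives the matching constructions. Section V tabulates the threshold, and Section VI concludes.

## II. Background and Problem Statement

### A. Mathematical Notation and Matrix Theory

Norms are Euclidean, $x^{(k)}$ is the $k$th entry of $x$, and $\operatorname{sgn}(0)=[-1,1]$. A *Filippov map* is an upper semicontinuous set-valued map with nonempty, compact, convex values. Inclusions defined by such maps have local solutions, which continue while they remain in a compact subset of the domain [12]. Discontinuous laws are understood in this sense, and an objective must hold for all solutions.

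A point $y$ is *regular* for a set-valued map $H$ if $\operatorname{dist}(f,H(y'))\to0$ as $y'\to y$, for every $f\in H(y)$.

**Lemma 1 (Fort [13]).** *The regular points of a Filippov map on an open subset of a finite-dimensional space are dense.*

For a subspace $U\subseteq\mathbb R^p$, let $\mathcal M(U)$ be the set of symmetric operators on $U$ with spectrum in $[k_m,k_M]$. The next lemma is a form of the Kantorovich inequality.

**Lemma 2.** *Let $\nu\in U$ be a unit vector.*

*(a) For every $M\in\mathcal M(U)$, the angle between $\nu$ and $M^{-1}\nu$ is at most $\theta$.*

*(b) For every unit $u\in U$ orthogonal to $\nu$, some $M\in\mathcal M(U)$ makes $M^{-1}\nu$ a positive multiple of $\nu\cos\theta+u\sin\theta$.*

*Proof.* Put $x=M^{-1}\nu$. From $(M-k_mI)(k_MI-M)\ge0$ we get

$$
(k_m+k_M)\,\nu^\top x\ge1+k_mk_M\|x\|^2\ge2\sqrt{k_mk_M}\,\|x\|,
$$

which is (a). For (b), take $M=k_mI$ on $\{\nu,u\}^\perp$, and in the basis $(\nu,u)$ take

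$$
M^{-1}=\frac{k_m+k_M}{2k_mk_M}\begin{bmatrix}\cos^2\theta&\sin\theta\cos\theta\\ \sin\theta\cos\theta&1+\sin^2\theta\end{bmatrix}.
$$

This matrix has eigenvalues $1/k_m$ and $1/k_M$. ∎

### B. Graph Theory

Node $0$ is the leader and nodes $1,\dots,n$ are followers. The weight $a_{ij}(t)\ge0$ is positive when $i$ senses $j$, in which case $j$ is a *neighbour* of $i$. The weights are piecewise constant, with finitely many switches on bounded intervals. At each time the graph contains a directed spanning tree rooted at $0$. No dwell time is prescribed.

### C. Euler-Lagrange Systems

Follower $i$ has coordinates $q_i\in\mathbb R^p$ and obeys

$$
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)+\zeta_i(t)=\tau_i. \tag{2}
$$

Here $M_i$ is continuously differentiable, $C_i$ and $g_i$ are continuous, and $\zeta_i$ is measurable. We use the properties assumed in [6], with gravity and disturbance bounded together.

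- **P1.** $M_i$ is symmetric and $k_mI\le M_i\le k_MI$, with $k_m>0$.
- **P2.** $\dot M_i-2C_i$ is skew-symmetric and $\|C_i\|\le k_C\|\dot q_i\|$.
- **P3.** $\|g_i+\zeta_i\|\le\delta$, with $\delta>0$.

### D. Problem Statement

**Assumption 1.** The leader trajectory is $C^2$, with $\|\dot q_0\|\le k_p$ and $\|\ddot q_0\|\le k_q$.

Write $z_i=(q_i,\dot q_i)$ and $e(t)=\max_i\|z_i(t)-z_0(t)\|$. A *scenario* is a choice of $n$, models, disturbances, leader and switching graph as above. A control law may depend on $p,k_m,k_M,k_C,\delta,k_p,k_q$, but not on the scenario. We consider two local objectives.

- **O1 (bounded tracking).** There are $r_0,D>0$ such that, in every scenario, $e(0)\le r_0$ implies $e(t)\le D$ for all $t$.
- **O2 (asymptotic tracking).** There is $r_0>0$ such that, in every scenario, $e(0)\le r_0$ implies $e(t)\to0$. In addition, $e=0$ is Lyapunov stable, uniformly over the scenarios with $n=1$.

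The converse applies to the following class of laws.

**Assumption 2.** A follower whose only neighbour is $j$, with $a_{ij}=1$, applies

$$
\tau_i\in\mathcal F(\dot q_i,\ z_j-z_i),
$$

where $\mathcal F$ is a Filippov map common to all followers. For some $v_0$ with $\|v_0\|\le k_p$, the map $F(y)=\mathcal F(v_0,y)$ satisfies

$$
F(-y)=-F(y),\qquad \operatorname{dist}\big(f,\mathcal F(v,y)\big)\le\omega(\|v-v_0\|)\quad\text{for all }f\in F(y), \tag{3}
$$

whenever $y$ and $v-v_0$ are small. Here $\omega$ is nondecreasing and $\omega(s)\to0$ as $s\to0$.

We call $y=z_j-z_i$ the *offset*. The *amplitude* of the law is $\max\{\|f\|:f\in F(0)\}$. Every bound on the torque is at least the amplitude.

**Remark 1 (Scope of the class).** Nothing is assumed about followers with several neighbours. The class contains linear coupling with relative or absolute damping. It also contains signum, unit-vector and second-order sliding laws in the relative state, with gains that may vary continuously with velocity. It excludes relays that switch on the absolute velocity arbitrarily near the operating point. It also excludes the algorithm of [6], which uses communicated estimates.

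## III. Necessary Structure and Torque on Switching Networks

The proof rests on an alternative. If an agent can be pushed outwards at every boundary point of some convex set of states, then a large enough group can keep that set populated, and tracking fails. A successful law must therefore forbid outward motion in some direction. We show that this forces a relay across a hyperplane, and then repeat the argument inside the hyperplane.

Throughout this section Assumption 2 holds and $\delta'\in(0,\delta)$ is fixed. The leader moves with constant velocity $v_0$, and states are measured relative to it. Followers have constant inertia and $C_i=0$, $g_i=0$. Thus $\dot z=Az+B\ddot q$, where

$$
A=\begin{bmatrix}0&I\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\I\end{bmatrix}.
$$

### A. Restrictions of a Control Law

**Definition 1.** A *restriction* $(U,G,E,H)$ consists of:

- a nonzero subspace $U\subseteq\mathbb R^p$ and a linear map $G:\mathbb R^{2p}\to\mathbb R^p$;
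- the smallest subspace $E$ that contains $BU$ and is invariant under $A_G=A+BG$;
- a bounded odd Filippov map $H$ on an open ball about $0$ in $E$, with $H(y)\subseteq F(y)\cap U$.

The system $\dot z=A_Gz+Bu$, $u\in U$, is controllable on $E$. Adding a $U$-valued map to $G$ does not change $E$. By pole placement we may therefore always take $-A_G$ to be Hurwitz on $E$. Interiors, normals and regular points are taken relative to $E$ and $H$.

We study the motions in $E$ given by

$$
\dot Z=A_GZ+BM^{-1}(f+d),\qquad M\in\mathcal M(U),\quad f,d\in U,\quad\|d\|\le\delta', \tag{4}
$$

with $M$ constant. A regular point $y$ *pushes* a vector $N\in E$ if $N^\top BM^{-1}(f+d)\ge0$ for some $f\in H(y)$ and some $M,d$ as in (4).

**Definition 2.** A compact convex set $K\subset E$ with $0\in\operatorname{int}K$ is *self-sustaining* if, at every $z\in\partial K$:

- the unit outer normal $N$ is unique and $N^\top A_Gz>0$;
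- $N$ is pushed by a regular point $y$ with $z+y\in\operatorname{int}K$.

The next lemma says that an agent can reach any point of such a set while sensing only points of the set.

**Lemma 3.** *Let $K$ be self-sustaining. There are a neighbourhood $\Omega$ of $0$ and a finite set $\mathcal P$ of pairs $(y,f)$, with $y\in K-K$ regular and $f\in H(y)$, having the following property. Each $z^*\in K$ has an inertia $M$ such that, for all large $T$, every point of $\Omega$ is joined to $z^*$ in time $T$ by a solution of (4) with*

$$
(y(t),f(t))\in\mathcal P\ \text{ piecewise constant},\qquad Z(t)+y(t)\in K.
$$

We call such a solution a *plan*.

*Proof.* For $z\in\partial K$, choose $y,f,M,d$ from Definition 2. The velocity (4) at $z$ points strictly out of $K$. Hence a short solution segment ending at $z$ starts in $\operatorname{int}K$ and has $Z+y\in\operatorname{int}K$ throughout. The same holds for all end points in a compact neighbourhood of $z$.

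Cover $\partial K$ by the interiors of finitely many such neighbourhoods, and put their pairs $(y,f)$ in $\mathcal P$. By compactness there is $\lambda\in(0,1)$ such that each $z^*\in K$ either lies in $\lambda K$ or is reached from $\lambda K$ by one of these segments. It remains to reach any $z'\in\lambda K$ with any given $M$.

The field $A_Gz$ points strictly out of $K$, so $e^{-A_Gt}z'$ stays in $\lambda K$ for $t\ge0$. It also tends to $0$. By controllability, any two points of a small neighbourhood $\Omega$ of $0$ can be joined in unit time inside $\lambda K$ with $\|u\|\le\delta'/(2k_M)$. For large $T$, move in this way to $e^{-A_G(T-1)}z'\in\Omega$, and then set $u=0$. This solves (4) with $f=0$ and $d=Mu$, so $\|d\|\le\delta'/2$.

By Lemma 1, choose a regular $\bar y$ with $\pm\bar y\in\frac{1-\lambda}2K$, and choose $\bar f\in H(\bar y)$. Since $H$ is odd, both pairs $\pm(\bar y,\bar f)$ may be added to $\mathcal P$. Let $(y,f)$ alternate between them on equal intervals.

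As the frequency grows, the resulting solution converges uniformly to the one with $f=0$. By controllability, its end-point error is removed by a correction to $d$ that tends uniformly to zero. At high frequency we thus have $\|d\|\le\delta'$ and $Z\in\frac{1+\lambda}2K$, so $Z+y\in K$. ∎

### B. Networks That Defeat Tracking

**Lemma 4.** *If the law achieves O1 or O2, then each restriction has a radius $r_2>0$ such that no self-sustaining set lies in the ball of radius $r_2$ about $0$.*

*Proof.* Part 1 realises plans as motions of followers. Parts 2 and 3 use them to contradict O1 and O2 respectively.

*Part 1:* Put $\gamma=(\delta-\delta')/2$. Choose $r_1\le r_0$ so small that $H$ is defined and (3) holds for arguments of norm at most $3r_1$, and

$$
\omega(2r_1)+k_M(1+\|G\|)r_1\le\gamma.
$$

Let $c=(\varphi,\dot\varphi)$ be a curve in $E$ with $\|\dot\varphi\|,\|\ddot\varphi\|\le r_1$. Let $Z$ solve (4) with $\|Z\|\le r_1$. Consider a follower with state $c+Z$ and inertia $\bar M=M\oplus k_mI_{U^\perp}$. Suppose its single neighbour has an offset $y'(t)$ satisfying

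$$
y'\in E,\qquad\|y'\|\le3r_1,\qquad\operatorname{dist}(f,H(y'))\le\gamma. \tag{5}
$$

Let $\tau$ be the point of $\mathcal F(\dot q,y')$ nearest to $f$. It is measurable in time, and $\|\tau-f\|\le\gamma+\omega(2r_1)$. Equation (2) then holds with

$$
\zeta=\tau-f-d-\bar M(\ddot\varphi+GZ),\qquad\|\zeta\|\le2\gamma+\delta'=\delta.
$$

So $c+Z$ is an admissible closed-loop motion.

Suppose now that a self-sustaining set $K$ lies in the ball of radius $r_2\le r_1/4$. Plans then have $\|y\|\le2r_2$ and $\|Z\|\le3r_2$. By regularity, there is $\rho\in(0,r_2]$ such that (5) holds whenever $(y,f)\in\mathcal P$, $y'\in E$ and $\|y'-y\|\le3\rho$. Choose a $\rho$-net $z_1^*,\dots,z_m^*$ of $K$ containing a nonzero point. Let $M_l$ be the inertia that Lemma 3 assigns to $z_l^*$.

We shall use the following observation.

> (∗) Suppose that, on a bounded time interval, $m$ followers stay in $E$ within distance $\rho$ of $c+z_1^*,\dots,c+z_m^*$ respectively. Then another follower can move along $c+Z$, for any plan $Z$ with its inertia, by sensing one of them at a time and switching finitely often.

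To see this, divide the interval into finitely many pieces on which $(y,f)$ is constant and $Z$ varies by at most $\rho$. On each piece, choose $l$ with $z_l^*$ within $\rho$ of the initial value of $Z+y\in K$. The offset of the $l$th follower is then within $3\rho$ of $y$, which gives (5).

*Part 2:* Assume O1. Take a nonzero $u_0\in U$ and solve $A_Gz_e+Bu_0=0$ in $E$. The first block of this equation shows that $z_e=(q_e,0)$, and $q_e\ne0$. Steer the controllable system from $0$ to $z_e$ in unit time with a continuous input. Scale this curve by a small $\varepsilon>0$, and extend it by $c(t+1)=c(t)+\varepsilon z_e$. The resulting curve satisfies the requirements of Part 1, with $c(0)=0$ and $\|c(t)\|\to\infty$.

Choose $T$ so large that $\|c(T)\|>D+r_1$ and there are plans $Z_l:[-T,0]\to E$ ending at $z_l^*$. Choose integers $L$ and $J$ such that, with $h=T/J$,

$$
\max_{[0,T]}\|c\|\le Lr_1,\qquad h\big(\|A_G\|r_1+\sup\|H\|/k_m\big)\le\rho.
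$$

Put $c_k=(k/L)c$. Use followers $(l,j,k)$ with $1\le l\le m$, $0\le j\le J$ and $0\le k\le L$, each with inertia $M_l\oplus k_mI$. Follower $(l,j,k)$ passes through three phases.

1. For $t<jh$ it *waits*, with state $c_k(t)+Z_l(t-jh)$.

2. For $jh\le t<(j+1)h$ it *serves*. Its neighbour is $(l,j,k-1)$, or the leader if $k=0$. Its state is $c_k+W_k$, where $W_k(jh)=z_l^*$ and
$$
\dot W_k\in A_GW_k+BM_l^{-1}H(y_k),\qquad y_0=-W_0,\qquad y_k=W_{k-1}-W_k-c/L\quad(k\ge1).
$$
By the choice of $h$, this system has a solution with $\|W_k-z_l^*\|\le\rho$. Part 1 realises it, with $d=0$.

3. Afterwards it *retires*. Its neighbour is the leader, its disturbance is zero, and no agent senses it.

At each time in $[0,T)$, the followers with exactly one value of $j$ are serving. By (∗), each waiting follower can execute its motion by sensing the serving followers with the same $k$. These are joined to the leader through decreasing $k$. The graph is therefore always a tree rooted at the leader, and $e(0)\le r_0$.

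If a retired follower escapes to infinity by time $T$, then O1 fails. Otherwise follower $(l,J,L)$ reaches $c(T)+z_l^*$, so $e(T)>D$ and O1 fails again.

*Part 3:* Assume O2. Choose $r_2$, before $K$, so small that a single follower starting within $r_2$ of the leader stays within $r_1/2$. Take $c=0$ and solve

$$
\dot Z_l\in A_GZ_l+BM_l^{-1}H(-Z_l),\qquad Z_l(0)=z_l^*.
$$

By Part 1, this is a motion of a single follower for as long as $\|Z_l\|\le r_1$. By O2 it exists for all time and tends to $0$. Choose $T'>0$ with every $Z_l(T')\in\Omega$. After time $T'$, replace $Z_l$ by a plan that returns to $z_l^*$ at a common time $T$. Extend each $Z_l$ periodically.

Choose $h=T/J\le T'$ with $\|Z_l(t)-z_l^*\|\le\rho$ on $[0,h]$. For $0\le j<J$, give follower $(l,j)$ the state $Z_l(t-jh)$, and call $t-jh$ modulo $T$ its phase. Followers with phase in $[0,T')$ sense the leader. At every time they include $m$ followers with phase in $[0,h)$. By (∗), all remaining followers can execute their plans by sensing these.

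The graph is always a rooted tree of depth at most two. The error is periodic, at most $r_0$, and not identically zero. This contradicts O2. ∎

### C. Existence of a Switching Hyperplane

Let $\Pi_U$ be the orthogonal projection onto $U$.

**Lemma 5.** *Suppose the law achieves O1 or O2. For each restriction there is $N\in E$, with $\nu=\Pi_UB^\top N$ a unit vector, such that no sufficiently small regular $y$ with $N^\top y<0$ pushes $N$.*

*Proof.* Since $-A_G$ is Hurwitz on $E$, there is $P>0$ on $E$ with $z^\top PA_Gz>0$ for $z\ne0$. Let $\mathcal E$ be a sublevel ellipsoid of $z^\top Pz$ inside the ball of radius $r_2/2$. For unit $N\in E$, let $z_N\in\partial\mathcal E$ have outer normal $N$. Then $N^\top A_Gz_N\ge c_*$ for some constant $c_*>0$.

Put $\mathcal D_N=\operatorname{int}\mathcal E-z_N$. Call $N$ *blocked* if no regular point of $\mathcal D_N$ pushes it. A blocked $N$ has $\Pi_UB^\top N\ne0$, since otherwise every regular point pushes it. Let $\hat\nu$ be the unit vector in this direction. Taking $M=k_mI$ and $d=\delta'\hat\nu$ shows that

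$$
\hat\nu^\top f<-\delta'\qquad\text{for all regular }y\in\mathcal D_N,\ f\in H(y).
$$

We claim that only finitely many normals are blocked. Let $N\ne N'$ be blocked. The open set $\mathcal D_N\cap(-\mathcal D_{N'})$ contains $t(N'-N)$ for small $t>0$, so it contains a regular point $y$. For $f\in H(y)$, oddness gives $(\hat\nu'-\hat\nu)^\top f>2\delta'$. Hence $\|\hat\nu'-\hat\nu\|>2\delta'/\sup\|H\|$, and the claim follows from compactness of the sphere.

Suppose the lemma is false. Then each blocked normal $N_a$ is pushed by arbitrarily small regular points $y_a$ with $N_a^\top y_a<0$. Choose these with $\sum_a\|y_a\|<r_2/2$ and $\|A_G\|\sum_a\|y_a\|<c_*$. Form the Minkowski sum

$$
K=\mathcal E+\sum_a[0,y_a].
$$

Let $z=z'+\sum_at_ay_a\in\partial K$, with $z'\in\mathcal E$ and $t_a\in[0,1]$. Let $N$ be a unit outer normal at $z$. Each summand maximises the inner product with $N$ over its own set. Thus $z'=z_N$, which determines $N$ uniquely. Moreover $N^\top A_Gz>0$, by the choice of the $y_a$.

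If $N$ is not blocked, some regular $y\in\mathcal D_N$ pushes it, and $z+y\in\operatorname{int}K$. If $N=N_a$, then $t_a=0$ and $y_a$ pushes $N$. For small $t>0$ we have $z_N+ty_a\in\operatorname{int}\mathcal E$, so

$$
z+y_a=(z_N+ty_a)+(1-t)y_a+\sum_{b\ne a}t_by_b\in\operatorname{int}K.
$$

Hence $K$ is self-sustaining, contrary to Lemma 4. ∎

### D. The Main Result

**Theorem 1.** *Suppose a law satisfying Assumption 2 achieves O1 or O2. Then its amplitude is at least $\delta R_p$.*

*Moreover, for every $\delta'\in(0,\delta)$ there are an orthonormal basis $\nu_1,\dots,\nu_p$, restrictions $(U_k,G_k,E_k,H_k)$ and nonzero vectors $N_k\in E_k$ with the following properties.*

1. *$U_k=\operatorname{span}(\nu_1,\dots,\nu_k)$, $E_p=\mathbb R^{2p}$, $H_p=F$ near $0$, and $E_{k-1}\subseteq E_k\cap N_k^\perp$ for $k\ge2$.*
2. *At each sufficiently small regular point $y$ of $H_k$ with $N_k^\top y>0$, every $f\in H_k(y)$ satisfies*
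$$
\nu_k^\top f\ \ge\ \begin{cases}\|f_\perp\|\tan\theta+\delta'\sec\theta,&k\ge2,\\ \delta',&k=1,\end{cases} \tag{6}
$$
*where $f_\perp$ is the component of $f$ orthogonal to $\nu_k$.*

*Proof.* Start with $U_p=\mathbb R^p$ and $H_p=F$ on a small ball of radius $r$, and put $\varrho_p=\sup\|H_p\|$. We descend in $k$. Suppose a restriction $(U,G,E,H)$ has $\dim U=k$ and $\|H\|\le\varrho_k$. Take $N_k=N$ and $\nu_k=\nu$ from Lemma 5.

*Part 1:* Let $y$ be small and regular with $N^\top y>0$, and let $f\in H(y)$. The point $-y$ does not push $N$. By oddness,

$$
\nu^\top M^{-1}(f+d)>0\qquad\text{for all }M,d\text{ as in (4)}.
$$

For $k=1$, taking $d=-\delta'\nu$ gives (6). For $k\ge2$, choose a unit $u\in U\cap\nu^\perp$ with $u^\top f=-\|f_\perp\|$. Take $M$ from Lemma 2(b) and $d=-\delta'(\nu\cos\theta+u\sin\theta)$. Then $\nu^\top f\cos\theta-\|f_\perp\|\sin\theta>\delta'$, which gives (6).

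Now let $y\in E\cap N^\perp$ be small. Approach it by regular points from each side of the hyperplane. By upper semicontinuity and oddness, $H(y)$ contains points $f^+$ and $f^-$ such that $f^+$ and $-f^-$ satisfy (6).

*Part 2:* Let $k\ge2$, and define the increasing function

$$
\Phi(s)=\sqrt{s^2+(s\tan\theta+\delta'\sec\theta)^2},\qquad s\ge0.
$$

By (6), $\Phi(\|f^\pm_\perp\|)\le\varrho_k$. Hence $\|f^\pm_\perp\|\le\varrho_{k-1}$, where $\varrho_{k-1}=\Phi^{-1}(\varrho_k)$. The segment $[f^-,f^+]\subseteq H(y)$ crosses $U'=U\cap\nu^\perp$. Therefore

$$
H'(y)=\{f\in H(y)\cap U':\ \|f\|\le\varrho_{k-1}\}
$$

is nonempty for all small $y\in E\cap N^\perp$. This map is bounded, odd and convex-valued, with closed graph, so it is a Filippov map.

Put $G'=G-\nu N^\top A_G$. Since $N^\top B\nu=1$, we have $N^\top A_{G'}=0$. Since $B\nu\in E$, the subspace $E\cap N^\perp$ is invariant under $A_{G'}$. It also contains $BU'$. It therefore contains the subspace $E'$ that Definition 1 associates with $U'$ and $G'$. Thus $(U',G',E',H')$ is a restriction with $\dim U'=k-1$.

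*Part 3:* At $k=1$, inequality (6) gives $\varrho_1\ge\delta'$. By (1), $\Phi(\delta'R_{k-1})=\delta'R_k$. Since $\varrho_k=\Phi(\varrho_{k-1})$, it follows that $\varrho_p\ge\delta'R_p$. As $r\to0$, upper semicontinuity makes $\varrho_p$ tend to the amplitude. Letting $\delta'\to\delta$ completes the proof. ∎

The structure in Theorem 1 rules out several familiar laws, however large their gains. Write $s=(q_j-q_i)+\mu(\dot q_j-\dot q_i)$, and let $\mu,\beta>0$ and $\eta\ge0$.

**Corollary 1.** *Under Assumption 2, the following hold.*

*(a) If $F$ is single-valued near $0$ outside a subspace of codimension at least two, then O1 and O2 both fail. This covers all continuous laws and, for $p\ge2$, the law $\eta s+\beta s/\|s\|$.*

*(b) If $p\ge2$ and $k_M/k_m\ge(\sqrt p+1)/(\sqrt p-1)$, then O1 and O2 both fail for $\eta s+\beta\operatorname{sgn}(s)$.*

*(c) If O2 holds, then a single follower has motions with arbitrarily small initial error whose error never reaches zero.*

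*Proof.* Suppose O1 or O2 holds. By Part 1 above, $F$ is multivalued at every small point of the hyperplane $N_p^\perp$. This proves (a).

In (b), that hyperplane must be $s^{(l)}=0$ for some $l$. Letting $y\to0$ on its positive side shows that (6) holds for $f=\beta\sigma$, for all $\sigma\in\{\pm1\}^p$ with one fixed value of $\sigma^{(l)}$. Each such $\sigma$ makes an angle less than $\pi/2-\theta$ with $\nu_p$, so $\nu_p^\top\sigma>\sqrt p\sin\theta$. Averaging over $\sigma$ gives $1>\sqrt p\sin\theta$, contrary to the hypothesis.

For (c), consider the last restriction, $k=1$. Here $0\in[f^-,f^+]\subseteq F(y)$ for all small $y\in E_1\cap N_1^\perp$. This subspace is nonzero, because $B\nu_1$ and $A_{G_1}B\nu_1$ are independent. It is invariant under $A_{G'}$, with $G'$ defined as in Part 2. Take a small nonzero $z$ in it. As in Part 1 of Lemma 4, with $f=d=0$, the curve $e^{A_{G'}t}z$ is a motion of a single follower while it remains small. Stability keeps it small, and it never vanishes. ∎

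**Remark 2 (Relation to existing designs).** The law in (b) is what the algorithm of [6] becomes when the observer's estimate is replaced by a neighbour's state. For six coordinates it fails, at any fixed gains, once $k_M/k_m\ge2.38$. By (c), the twisting law [14], tuned to bring one follower to the leader in finite time, fails O2 even when $p=1$ and $k_m=k_M$.

## IV. Sharpness of the Bound and the Effect of Memory

### A. A Law That Attains the Threshold

Let $x_i=q_i+\mu\dot q_i$ and $s_i=\sum_ja_{ij}(t)(x_j-x_i)$. For a speed limit $\bar v>0$, put

$$
S(s,v)=\operatorname{sgn}\big(\operatorname{median}\{-\bar v-v,\ s,\ \bar v-v\}\big).
$$

Thus $S=\operatorname{sgn}(s)$ when $|v|<\bar v$, and $S=-\operatorname{sgn}(v)$ when $|v|>\bar v$. Consider the law

$$
\tau_i^{(k)}\in\beta\,b_k\,S\big(s_i^{(k)},\dot q_i^{(k)}\big),\qquad k=1,\dots,p. \tag{7}
$$

It satisfies Assumption 2 with $v_0=0$, and $\|\tau_i\|\le\beta R_p$. For $\beta>\delta$, define

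$$
w=3\bar v\sqrt{\frac{k_M}{k_m}}\ \frac{\beta}{\beta-\delta}\sum_{k=1}^pb_k,\qquad\bar\chi=k_q+\frac{w+k_p}{\mu}. \tag{8}
$$

**Theorem 2.** *Suppose that*

$$
\bar v>k_p+\mu k_q,\qquad\beta>\delta+k_Cw^2+2k_M\bar\chi. \tag{9}
$$

*Then (7) achieves O1 and O2. In every scenario and from every initial state, all $x_i$ equal $x_0$ after a time bounded in terms of $e(0)$ and the design constants. From then on, $e(t)$ decays as $\exp(-t/\mu)$.*

*Proof.* *Part 1:* Let $V_i=\frac12\dot q_i^\top M_i\dot q_i$. We have $\dot q_i^{(k)}\tau_i^{(k)}\le\beta b_k(2\bar v-|\dot q_i^{(k)}|)$ and $b_k\ge1$. With $w_0=w\sqrt{k_m/k_M}$, properties P2 and P3 give

$$
\dot V_i\le-(\beta-\delta)\big(\|\dot q_i\|-\tfrac23w_0\big).
$$

So $V_i$ decreases at a fixed rate whenever $V_i\ge\frac12k_Mw_0^2$. Solutions therefore exist for all time, and $\|\dot q_i\|\le w$ after a finite time.

*Part 2:* Put $\tilde x_i=x_i-x_0$ and $\chi_i=\ddot q_0-(\dot q_i-\dot q_0)/\mu$. Then $\dot{\tilde x}_i=\mu(\ddot q_i-\chi_i)$. Once the speed bound holds, $\|\chi_i\|\le\bar\chi$ and

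$$
\mu^{-1}M_i\dot{\tilde x}_i=\tau_i+d_i,\qquad\|d_i\|\le\delta+k_Cw^2+k_M\bar\chi.
$$

We descend from $k=p$. Suppose that $\tilde x_i^{(l)}$ already vanishes identically for all $i$ and all $l>k$. The first $k$ rows of the last equation then involve only the leading $k\times k$ block of $M_i$, whose spectrum lies in $[k_m,k_M]$.

Let $\ell$ be the last column of the inverse of this block, padded with zeros. Then $\mu^{-1}\dot{\tilde x}_i^{(k)}=\ell^\top(\tau_i+d_i)$ and $\|\ell\|\ge1/k_M$. If $\tau_i^{(k)}=-\beta b_k$ and $k\ge2$, Lemma 2(a) gives

$$
\ell^\top\tau_i\le-\beta\|\ell\|(b_k\cos\theta-R_{k-1}\sin\theta)=-\beta\|\ell\|.
$$

The same bound is immediate for $k=1$. With $\alpha=(\beta-\delta-k_Cw^2)/k_M-2\bar\chi>0$, we obtain

$$
S\big(s_i^{(k)},\dot q_i^{(k)}\big)=-1\quad\Longrightarrow\quad\ddot q_i^{(k)}\le-\alpha,\qquad\dot{\tilde x}_i^{(k)}\le-\mu\alpha. \tag{10}
$$

The symmetric statement holds for $S=1$. In particular, $|\dot q_i^{(k)}|\le\bar v$ after a further time $w/\alpha$.

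*Part 3:* Let $X=\max_{0\le i\le n}\tilde x_i^{(k)}$. At almost every time, all maximisers have derivative $\dot X$. If $X>0$, the leader is not a maximiser. Some maximiser $i$ then has a neighbour that is not one, so $s_i^{(k)}<0$.

If $\dot q_i^{(k)}>-\bar v$, then (10) gives $\dot X\le-\mu\alpha$. Otherwise $\dot q_i^{(k)}=-\bar v$, and $\ddot q_i^{(k)}=0$ at almost all such times. In that case $\dot X\le-(\bar v-k_p-\mu k_q)$. So $X$ falls to zero at a fixed rate and stays there. The minimum is treated symmetrically, which completes the induction.

*Part 4:* All the durations and speeds above are bounded in terms of $e(0)$ and the design constants. Once $\tilde x_i=0$, we have $\mu(\dot q_i-\dot q_0)=-(q_i-q_0)$. This proves convergence and O1.

For stability, let $e(0)$ be small, so that all speeds start below $\bar v$. While they remain so, no waiting time is needed in Parts 1 and 2, and accelerations are bounded. Each of the $p$ steps then lasts at most a constant times the error at its start. Hence $e(t)\le Ce(0)$ for a constant $C$, which in turn keeps the speeds below $\bar v$. ∎

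Conditions (9) can be met for any $k_p,k_q$, because $w$ stays bounded as $\beta\to\infty$. They can also be met for any $\beta>\delta$ when $k_p,k_q$ are small, by taking $\mu=1$ and $\bar v$ small. Together with Theorem 1, this gives the threshold.

**Corollary 2.** *Let $\tau^*$ be the infimum of the torque bounds of laws that satisfy Assumption 2 and achieve O1. Then $\delta R_p\le\tau^*<\infty$. Moreover $\tau^*=\delta R_p$ when $k_p=k_q=0$, and $\tau^*\to\delta R_p$ as $k_p,k_q\to0$. The same holds with O2 in place of O1.*

### B. One Controller State per Coordinate

Give follower $i$ a state $\xi_i\in\mathbb R^p$, initialised at the point of $[-\bar v,\bar v]^p$ nearest to $\dot q_i(0)$. Let

$$
\dot\xi_i^{(k)}\in\frac{3\bar v}{\mu}\,S\big(s_i^{(k)},\xi_i^{(k)}\big),\qquad\tau_i=\beta\,\frac{\xi_i-\dot q_i}{\|\xi_i-\dot q_i\|}. \tag{11}
$$

This law uses the same measurements as (7), and $\|\tau_i\|\le\beta$.

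**Theorem 3.** *Define $w$ by (8) with $\sqrt p$ in place of $\sum_kb_k$. If*

$$
\bar v>k_p+\mu k_q,\qquad\beta>\delta+k_Cw^2+3k_M\sqrt p\,\bar v/\mu,
$$

*then the conclusions of Theorem 2 hold for (11). In particular, every torque bound $\beta>\delta$ suffices when $k_p$ and $k_q$ are small enough.*

*Proof.* The box $[-\bar v,\bar v]^p$ is invariant for $\xi_i$, so $\|\xi_i\|\le\sqrt p\,\bar v\le w$. Hence $\dot q_i^\top\tau_i\le\beta(2\sqrt p\,\bar v-\|\dot q_i\|)$. Part 1 of the previous proof then gives $\|\dot q_i\|\le w$ after a finite time. With $u_i=\dot q_i-\xi_i$, property P2 yields

$$
\frac{d}{dt}\,\tfrac12u_i^\top M_iu_i=u_i^\top\big(\tau_i-g_i-\zeta_i-C_i\xi_i-M_i\dot\xi_i\big)\le-\Big(\beta-\delta-k_Cw^2-\frac{3k_M\sqrt p\,\bar v}{\mu}\Big)\|u_i\|.
$$

So $\dot q_i=\xi_i$ after a further time at most proportional to $\|u_i\|$. From then on, (10) holds in every coordinate with $\alpha=\bar v/\mu$, because $|\dot q_i^{(k)}|\le\bar v$ and $|\dot x_0^{(k)}|\le\bar v$. Parts 3 and 4 now apply. For stability, note that $u_i(0)=0$ when $e(0)$ is small. ∎

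No law of any kind achieves O1 or O2 with $\|\tau_i\|\le\delta$. Indeed, a constant disturbance of size $\delta$ keeps a follower of inertia $k_mI$ moving away from a resting leader. In the slow-leader limit, the thresholds for Assumption 2 and for laws with memory therefore differ by exactly the factor $R_p$.

**Remark 3 (Limits of the results).** Theorem 1 uses networks whose size and switching rate depend on the law. It does not cover gains tuned to a given network, a prescribed dwell time, or laws that are not odd. Theorems 2 and 3 assume exact measurements and ideal relays. For fast leaders, the lower and upper bounds are not shown to coincide.

## V. Numerical Values

Table I lists $R_p$, computed from (1). With known scalar inertia, $R_p=\sqrt p$. For two coordinates, $R_2=\sqrt{1+k_M/k_m}$.

**Table I.** Threshold $R_p$, in units of the disturbance bound $\delta$.

| $k_M/k_m$ | $p=1$ | $p=2$ | $p=3$ | $p=4$ | $p=6$ |
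|---|---|---|---|---|---|
| 1 | 1 | 1.41 | 1.73 | 2.00 | 2.45 |
| 4 | 1 | 2.24 | 3.68 | 5.45 | 10.3 |
| 25 | 1 | 5.10 | 15.7 | 43.2 | 301 |
| 100 | 1 | 10.0 | 55.7 | 286 | 7331 |

For six coordinates and an inertia ratio of 100, a law satisfying Assumption 2 needs more than 7000 times the disturbance bound. For a slow leader, the law (11) needs only slightly more than the disturbance bound itself.

## VI. Conclusion

We considered network-independent memoryless laws that are locally odd in the relative state and locally continuous in the agent's own velocity. Under arbitrary switching among rooted directed graphs, any such law that tracks must contain a hierarchy of relays on linear surfaces. It needs torque at least $\delta R_p$, and this bound is exact in the limit of a slow leader. In the same limit, one controller state per coordinate reduces the threshold to $\delta$. Whether the bound persists without oddness, or on fixed directed graphs unknown to the designer, remains open.
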